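\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithm,algpseudocode}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\He}{\mathrm{He}}
\DeclareMathOperator{\sign}{sign}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{\par\noindent{\bf Proof}.}{\hfill$\Box$\par\medskip}

\title{Incremental training with any local solver learns multi-index models with a dimension-free number of neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
\small
{\bf Abstract}. Incremental training adds a random neuron to a network, retrains all the weights by a local method, and repeats. In dimension $d$ a random neuron may lower the loss by only an inverse power of $d$, so the network might have to grow polynomially large. We prove that, with a suitable regularization, it does not. If the labels depend on $k$ directions of the input and the other directions are Gaussian noise, a $\tanh$ network with one hidden layer reaches any prescribed accuracy after a number of insertions independent of $d$. This holds for every link function, with polynomially many samples, and whichever local minima the solver returns. Training from scratch has no such guarantee: for every $A$ there is a target on which a local solver can fail at width $d^A$. The proof shows that the stationary values of the networks of all relevant widths lie in a fixed number of intervals, each shorter than the gain of one insertion.
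\end{quote}

\section{Introduction}
A neural network is trained by applying a local method to a non-convex problem, and the point that the method returns may be a poor one. Width alone does not remove such points. Fukumizu and Amari \cite{FA} showed that the stationary points of a network reappear in every wider network (see also \cite{DLLT,EP}), and suboptimal local minima can exist at every width \cite{DLS}.

De Santis, Liuzzi, Lucidi and Tronci \cite{DLLT} used this hierarchy to design an incremental training algorithm (ITA) for networks with one hidden layer. Once a small network is nearly stationary, ITA adds neurons with random incoming weights and zero outgoing weights, checks that the gradient exceeds a threshold, and retrains all the weights by an arbitrary descent method. The loss strictly decreases, so the stationary point just left cannot be met again. This argument does not say how many other poor stationary points will be met, and hence how large the network will become.

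The known bounds for growing networks leave this question open. Greedy methods produce small networks, but they choose each neuron by a global optimization that is intractable in general \cite{Barron,Bach}. Random insertion is cheap \cite{HCS}, but neurons that stay random need width $d^{\Omega(p)}$ to fit a polynomial of degree $p$ in $d$ variables, even if it depends on a single direction \cite{GMMM}. Any improvement must therefore come from the retraining, about which we know only that it ends near a local minimum.

\medskip
We show that this knowledge is enough. We consider multi-index models, in which the label depends on $k$ unknown directions of the input. The risk carries an $\ell_1$ penalty on the output weights and a small weight decay, and the incoming weights are confined to a ball whose radius decreases as an arbitrarily small power of $d$. There are two main results.

First, \emph{for every link function and every local solver, incremental training reaches excess risk $\varepsilon$ with a number of neurons that does not depend on $d$} (Theorem \ref{main}). No weight is frozen and no neuron is removed. The number of samples is polynomial in $d$. For Gaussian inputs it is $d^{O(\ell)}$, where $\ell$ is the leap complexity of the target, if the new neurons are drawn partly from the span of the old ones. If redundant neurons are pruned, the radius can be kept equal to one and the width is polylogarithmic in $d$.

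Second, the same solvers give no comparable guarantee when the network is trained from scratch. For every $A$ there is a target with $k=2$ and $\ell=3$ on which a local solver can fail at width $d^A$ (Proposition \ref{scratch}).

\medskip
Multi-index models are the usual test case for feature learning, and the existing guarantees for networks follow one particular dynamics. They cover layer-wise training for special or non-degenerate links \cite{ABM,ZWFL}, orthogonal targets at polynomial width \cite{ZXDF}, and general links when the link is fitted nonparametrically on a faster time scale \cite{BBP}. For tensor decomposition, a modified gradient method with re-initializations needs a width logarithmic in $d$ \cite{WWLMG}. To our knowledge, no earlier result gives a dimension-free width for all links with all the weights trained by an unspecified method. Our sample exponent is not optimized, and spectral estimators need far fewer samples \cite{DLB}.

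The closest work is that of Tsikouras et al.\ \cite{TPMT}, which builds on \cite{MH}. They prove that at a second-order stationary point the weights lie near the relevant subspace. Proposition \ref{noise} is their lemma, adapted to a norm constraint. It gives no bound on the risk, and the poor local minima of Section \ref{sec:6} satisfy it. Our main step is to combine it with a reduction of the width and with a quantitative Sard argument in the manner of Yomdin \cite{Yomdin}. The result, Proposition \ref{levels}, confines the stationary values to a number of short intervals that depends neither on the width nor on $d$.

Section \ref{sec:2} describes the model and the solvers. Section \ref{sec:3} locates the stationary values, and Section \ref{sec:4} shows that a random neuron detects a large residual. Section \ref{sec:5} contains the algorithm and the main theorem, Section \ref{sec:6} the comparison with standard training, and Section \ref{sec:7} some open questions.

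\section{Network, data and notation}\label{sec:2}
Let $(z,y)\in\RR^k\times\RR$ be a random pair with $\E y^4\le1$ and $\E e^{4|z|}<\infty$. For $d\ge k$, let $U\in\RR^{d\times k}$ have orthonormal columns, put $Q=I-UU^T$, and let the input be
\[
x=Uz+\xi,\qquad \xi\sim N(0,Q)\ \text{ independent of }(z,y).
\]
The link is $G(z)=\E[y\mid z]$ and the target is $f_*(x)=G(U^Tx)$. If $z$ is standard Gaussian then so is $x$, and we speak of the \emph{Gaussian case}. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$, and $|\cdot|$ for Euclidean norms. The average over $P$ independent samples of $(x,y)$ is denoted by $\E_P$.

With $g=\tanh$, a network of width $H\ge0$ is
\[
f_\theta(x)=a_0+\sum_{j=1}^H a_j\,g(w_j\cdot x+b_j).
\]
Its risks are $R_{emp}(\theta)=\frac12\E_P(y-f_\theta)^2$ and $R(\theta)=\frac12\|y-f_\theta\|^2$. Given a tolerance $\tau>0$ and a radius $\rho\in[\tau,1]$, we set
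\[
\mu=\tau^9,\qquad \delta=\tau^{15},
\]
and consider the training problem
\begin{equation}\label{problem}
\min\ J(\theta)=R_{emp}(\theta)+\tau\sum_{j=1}^H|a_j|+\frac\mu2\sum_{j=1}^H|w_j|^2
\quad\text{subject to } |w_j|\le\rho .
\end{equation}
A feasible $\theta$ is \emph{$\delta$-stationary} if, for $j=1,\dots,H$,
\begin{itemize}
\item[(S1)] $|\partial_{a_0}R_{emp}|\le\delta$, and $|\partial_{a_j}R_{emp}+\tau\sign a_j|\le\delta$ whenever $a_j\ne0$;
\item[(S2)] $|\partial_{b_j}R_{emp}|\le\delta$ and $|\nabla_{w_j}R_{emp}+(\mu+\nu_j)w_j|\le\delta$, for some $\nu_j\ge0$ that vanishes if $|w_j|<\rho$;
\item[(S3)] $\nabla_b^2R_{emp}\succeq-\delta I$, where $b=(b_1,\dots,b_H)$.
\end{itemize}
Every local minimizer of (\ref{problem}) satisfies these conditions. A \emph{local solver} is any rule that maps a feasible point to a $\delta$-stationary point of the same width without increasing $J$. It may depend on the past of the run and on the distribution of the data, and it may be adversarial.

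Efficient local solvers exist. One can take proximal gradient steps until (S1) and (S2) hold, take a step along a direction of negative curvature in $b$ if (S3) fails, and repeat. Let $B\ge1$ bound the second and third derivatives of the smooth part of $J$ near the sublevel set. By the usual descent estimates, this method stops after a number of steps polynomial in $B/\delta$. On $\{J\le1\}$, $B$ is polynomial in $1/\tau$, $H$ and the size of the data.

\paragraph{Conventions} The positive constants $c,C,\tau_0$ depend only on the law of $(z,y)$ and on the parameters $\varepsilon$ and $s$ introduced below. They never depend on $d$, $U$, $H$, $\tau$ or the solver. All statements are made for $\tau\le\tau_0$ and
\begin{equation}\label{samples}
P\ge d^4\tau^{-36}.
\end{equation}

\begin{proposition}\label{uniform}
Let $\Psi$ consist of $1$, $y$ and the functions $g^{(m)}(w\cdot x+b)$ with $m\in\{0,1,2\}$, $|w|\le1$, $b\in\RR$. With probability at least $1-\sqrt\tau$, for all $\psi,\tilde\psi\in\Psi$,
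\[
|(\E_P-\E)[\psi\tilde\psi]|\le\tau^{17}/8,\qquad\text{and, if }\tilde\psi\ne y,\qquad |(\E_P-\E)[\psi\tilde\psi x]|\le\tau^{17}/8 .
\]
\end{proposition}
\begin{proof}
The deviation of $y^2$ has mean at most $P^{-1/2}$. The other scalar functions $\psi\tilde\psi$ and $\psi\tilde\psi x_i$ are bounded by $C(1+|y|)(1+|x|)$, whose second moment is at most $Cd$.

Take a $1/P$-net of $\{|w|\le1\}\times[-P,P]$ with at most $(CP)^{d+2}$ points. Clipping $b$ to $[-P,P]$ and moving to the net changes $g^{(m)}(w\cdot x+b)$ by at most $C(1+|x|)/P$. For the clipping this is trivial if $|x|\ge P/2$, and otherwise follows from the exponential decay of $g^{(m+1)}$. By symmetrization and Massart's finite class lemma, the largest scalar deviation has mean at most $Cd\sqrt{\log P/P}$. Passing to Euclidean norms costs a factor $\sqrt d$, which gives at most $Cd^{3/2}P^{-0.49}\le C\tau^{17.6}$. Markov's inequality concludes the proof.
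\end{proof}

From now on we work on this event. Call a feasible $\theta$ \emph{bounded} if $\sum_{j\ge1}|a_j|\le1/\tau$ and $|a_0|\le2/\tau$. Every feasible point with $J\le1$ is bounded, because $|a_0|\le\sum_{j\ge1}|a_j|+2\sqrt2$. For a bounded point, $y-f_\theta$ is a combination of elements of $\Psi$ whose coefficients have absolute sum at most $4/\tau$. Hence, whatever the width, replacing $R_{emp}$ by $R$ changes the value, each derivative in (S1)--(S2), and the matrix in (S3) by at most $\delta$ in norm.

A \emph{stage point} is a $\delta$-stationary point with $J\le1$ and $H\le1/\tau$. It satisfies $\|y-f_\theta\|\le2$, and it satisfies (S1)--(S3) with $R$ and $2\delta$ in place of $R_{emp}$ and $\delta$. We use the conditions in this second form.

\section{Removing neurons from a stationary point}\label{sec:3}
The embeddings of \cite{FA,DLLT} carry stationary points from narrow networks to wide ones. Here we go in the opposite direction. We reduce a stage point to a nearly stationary point of a problem whose size depends neither on $H$ nor on $d$. We first remove the irrelevant inputs, following \cite{TPMT}.

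\begin{proposition}\label{noise}
Every stage point satisfies $\big(\sum_j|Qw_j|^2\big)^{1/2}\le4\tau^{11/2}\le\tau^5$.
\end{proposition}
\begin{proof}
Let $A=\nabla_b^2R$. Gaussian integration by parts in $\xi$, for fixed $(z,y)$, gives
\[
Q\nabla_{w_j}R=\E\big[(f_\theta-y)\,a_jg'(w_j\cdot x+b_j)\,\xi\big]=\sum_iA_{ij}Qw_i .
\]
Put $X^2=\sum_j|Qw_j|^2$. Take the inner product of the vector in (S2) with $Qw_j$ and sum over $j$. By (S3) and $\nu_j\ge0$ we obtain $(\mu-2\delta)X^2\le2\delta\sqrt H X$. Hence $X\le4\delta\sqrt H/\mu\le4\tau^{11/2}$.
\end{proof}

For the rest of this section we fix an integer $s\ge1$ and set
\[
\rho=\tau^{1/s},\qquad q=5s,\qquad N=\binom{k+q}{k},\qquad \Delta=\tau^{7/2}.
\]
Define polynomials by $T_0(t)=t$ and $T_{m+1}=(1-t^2)T_m'$, so that $g^{(m)}(b)=T_m(g(b))$. For $u\in\RR^k$ with $|u|\le1$ and $t\in[-1,1]$, the \emph{truncated neuron} is
\[
\pi_{u,t}(z)=\sum_{m=0}^q\frac{T_m(t)}{m!}(\rho\,u\cdot z)^m .
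\]
It belongs to the $N$-dimensional space of polynomials in $z$ of degree at most $q$. For a truncated network $\omega=(a_0,(a_j,u_j,t_j)_{j=1}^n)$, put
\begin{gather*}
F=a_0+\sum_{j=1}^na_j\pi_{u_j,t_j},\qquad \Phi(\omega)=\frac12\|y-F\|^2+\tau\sum_{j=1}^na_j,\\
\varphi(u,t)=\langle y-F,\pi_{u,t}\rangle .
\end{gather*}
Derivatives of $\varphi$ are taken with $F$ fixed. Let $Z_n$ be the set of $\omega$ with $a_j\ge0$, $|u_j|\le1$ and $|t_j|\le1$ for $j\ge1$, such that
\begin{equation}\label{Z1}
\sum_{j=1}^n a_j\le1/\tau,\qquad |a_0|\le2/\tau,\qquad\|y-F\|\le3,\qquad|\E(y-F)|\le\Delta,
\end{equation}
and such that at each point $(u_j,t_j)$
\begin{equation}\label{Z2}
|\varphi-\tau|\le\Delta,\qquad(1-t_j^2)|\partial_t\varphi|\le\Delta,\qquad|\nabla_u\varphi-\lambda_ju_j|\le\Delta
\end{equation}
for some real $\lambda_j$ with $\lambda_j(1-|u_j|^2)=0$. The conditions (\ref{Z2}) involve the output weights only through $F$. This is what will allow us to remove neurons.

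\begin{proposition}\label{reduce}
For every stage point $\theta$ there are $n\le N+1$ and $\omega\in Z_n$ with $|J(\theta)-\Phi(\omega)|\le C\tau^4$.
\end{proposition}
\begin{proof}
Changing the sign of $(a_j,w_j,b_j)$ preserves $f_\theta$, $J$ and stationarity, so we may assume $a_j\ge0$ for $j\ge1$. Let $t_j=g(b_j)$. Let $u_j=U^Tw_j/\rho$ if $|w_j|<\rho$, and $u_j=U^Tw_j/|U^Tw_j|$ if $|w_j|=\rho$. By Proposition \ref{noise}, $u_j$ is well defined and $|w_j-\rho Uu_j|\le2\tau^5$.

Write $h_j=g(w_j\cdot x+b_j)$ and $h_j'=g'(w_j\cdot x+b_j)$. The derivatives of $g$ are bounded, $\rho^{q+1}\le\tau^5$, and $\E(v\cdot x)^4\le C|v|^4$ for all $v$. Thus Taylor's formula gives, at $(u_j,t_j)$,
\begin{equation}\label{taylor}
\|h_j-\pi\|+\|h_j'-(1-t_j^2)\partial_t\pi\|+\|\rho h_j'z-\nabla_u\pi\|\le C\tau^5 .
\end{equation}
Let $\omega$ consist of $a_0$ and of the triples $(a_j,u_j,t_j)$ with $a_j\ge\tau^5$. The discarded weights sum to at most $H\tau^5\le\tau^4$. Hence $\|f_\theta-F\|\le C\tau^4$ and $|J(\theta)-\Phi(\omega)|\le C\tau^4$, and (\ref{Z1}) holds.

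Let $r=y-f_\theta$. For a retained neuron, (S1) and (S2) divided by $a_j$ give
\[
|\langle r,h_j\rangle-\tau|\le2\delta,\qquad|\langle r,h_j'\rangle|\le2\tau^{10},\qquad
\Big|\E[rh_j'z]-\frac{\nu_j}{a_j}U^Tw_j\Big|\le2\tau^4 .
\]
Here $U^Tw_j$ is a multiple of $u_j$, and $\nu_j\neq0$ only if $|u_j|=1$. Together with (\ref{taylor}), this gives (\ref{Z2}) with errors $C\tau^4\le\Delta$.

It remains to reduce the number of neurons. The vector $(F-a_0,\sum_ja_j)$ is a nonnegative combination of the vectors $(\pi_{u_j,t_j},1)$, which lie in a space of dimension $N+1$. By Carath\'eodory's theorem it is a nonnegative combination of at most $N+1$ of them. The new weights leave $F$, $\sum_ja_j$, $\Phi$ and $\varphi$ unchanged, so (\ref{Z1}) and (\ref{Z2}) still hold.
\end{proof}

\begin{proposition}\label{levels}
There is an integer $K(k,s)\le N^{C_0kN}$, with $C_0$ absolute, such that the values of $J$ at all stage points, of all widths, lie in the union of $K(k,s)$ intervals of length at most $C\tau^{5/2}\log(1/\tau)$.
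\end{proposition}
\begin{proof}
By Proposition \ref{reduce}, it is enough to cover the sets $\Phi(Z_n)$, $0\le n\le N+1$, by such intervals.

\medskip\noindent Part a): the number of intervals.
If the $\lambda_j$ are counted as variables, $Z_n$ is the projection of a subset of $\RR^m$, $m=1+n(k+3)$, defined by $O(N)$ weak polynomial inequalities of degree $O(q)$. A set defined by weak inequalities whose degrees sum to $D$ has at most $\frac12(2+D)(1+D)^{m-1}$ connected components \cite[Theorem 3]{Milnor}. The image of a component under $\Phi$ is an interval. Since $q<N$, summing over $n$ gives the bound on $K$.

\medskip\noindent Part b): their length.
Regard $(\tau,\rho,\Delta)$ as free parameters. The sets $Z_n$ and the functions $\Phi$ then form one semialgebraic family. Its coefficients are determined by moments of $(z,y)$, so it does not depend on $d$. We use two standard facts \cite[Chapters 3, 6, 7]{vdD}. A semialgebraic surjection has a semialgebraic section. In a semialgebraic family of functions of one variable, each domain splits into a uniformly bounded number of points and of open intervals on which the function is $C^1$ and monotone.

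It follows that $\Phi(Z_n)$ is the union of at most $C$ points and $C$ open intervals, and that on each of these intervals there is a $C^1$ curve $v\mapsto\omega(v)\in Z_n$ with monotone coordinates and $\Phi(\omega(v))=v$. Differentiating this identity,
\[
1=-\E(y-F)\,\dot a_0+\sum_{j=1}^n\Big[(\tau-\varphi)\dot a_j-a_j\nabla_u\varphi\cdot\dot u_j-a_j\partial_t\varphi\,\dot t_j\Big],
\]
where $\varphi$ and its derivatives are evaluated at $(u_j,t_j)$. If $\lambda_j\ne0$, then $|u_j|^2$ takes its largest possible value, so $u_j\cdot\dot u_j=0$. Also $|\partial_t\varphi|\le C$, because $\|y-F\|\le3$. Therefore
\[
1\le\Delta\sum_{j=0}^n|\dot a_j|+\frac1\tau\sum_{j=1}^n\Big[\Delta|\dot u_j|+\min\Big\{C,\frac{\Delta}{1-t_j^2}\Big\}|\dot t_j|\Big].
\]
We integrate in $v$. By monotonicity, each $a_j$ has total variation at most $4/\tau$, and $t_j$ and the coordinates of $u_j$ cross $[-1,1]$ at most once. The interval thus has length at most $C\tau^{-1}\Delta\log(1/\Delta)$. Hence $\Phi(Z_n)$ has measure at most $C\tau^{5/2}\log(1/\tau)$, and so does each interval of Part a).
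\end{proof}

\section{Adding a random neuron}\label{sec:4}
The map $\alpha_{\zeta v}$ of \cite{FA,DLLT} adds the neuron $g(v\cdot x+\zeta)$ with output weight zero. At the new point, the derivative of $R_{emp}$ with respect to this weight is $-\Gamma(v,\zeta)$, where
\[
\Gamma(v,\zeta)=\E_P\big[(y-f_\theta)\,g(v\cdot x+\zeta)\big].
\]
Let $L=\log(1/\tau)$, and let $\Pi_S$ be the orthogonal projector onto a subspace $S\subset\RR^d$. A \emph{candidate} $(v,\zeta)$ is drawn as follows:
\[
v=\rho\gamma/|\gamma|,\qquad\gamma\sim N(0,\Sigma),\qquad\Sigma=I/d+\Pi_S,
\]
and $\zeta$ is independent and uniform on $[-L,L]$. The \emph{plain rule} takes $S=\{0\}$. The \emph{adapted rule} takes for $S$ the span of the $k$ leading right singular vectors of the matrix with rows $w_j$, or its row space if the rank is less than $k$.

In the Gaussian case, let $\He_j$ be the Hermite polynomials. We say that $G$ has \emph{leap at most} $\ell\ge1$ if, for every subspace $V\subset\RR^k$ such that $G$ is not a function of $\Pi_Vz$, we have
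\begin{equation}\label{leap}
\E\big[G(z)\,\phi(\Pi_Vz)\,\He_j(u\cdot z)\big]\ne0
\end{equation}
for some $\phi\in L^2$, some unit vector $u\perp V$ and some $1\le j\le\ell$. This is the isotropic leap complexity of \cite{ABM}; see also \cite{BBP,DLB}. It is always finite, because finitely many Hermite coefficients of $G$ already involve all the directions on which $G$ depends. We consider two settings:
\begin{itemize}
\item[(I)] the plain rule, with $\tau\le d^{-p}$, where $p$ is given by the next proposition;
\item[(II)] the Gaussian case with leap at most $\ell$ and the adapted rule, with $\tau\le d^{-\ell}$.
\end{itemize}

\begin{proposition}\label{detect}
For every $\varepsilon\in(0,1)$ there is an integer $p\ge1$, depending only on $\varepsilon$ and on the law of $(z,y)$, with the following property. Assume {\rm(I)} or {\rm(II)}, and $\rho\ge\tau^{1/(4p)}$. At a stage point with $\|f_\theta-f_*\|^2>\varepsilon$, a candidate satisfies $|\Gamma(v,\zeta)|\ge2\tau$ with probability at least $\tau^{5/6}$.
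\end{proposition}
\begin{proof}
Let $r=f_*-f_\theta$, so that $\|r\|\le2$, and put $M_i(v)=\E[r\,(v\cdot x)^i]$. Multiplying (S1) by the output weights and summing gives $\langle r,f_\theta\rangle\ge-6\delta/\tau$. Hence
\begin{equation}\label{corr}
\langle r,f_*\rangle=\|r\|^2+\langle r,f_\theta\rangle\ge\varepsilon/2 .
\end{equation}
Since $z$ has an exponential moment, there is a polynomial $G_0(z)$, of some degree $p_0$, with $\|G-G_0\|\le\varepsilon/16$. We take $p\ge p_0$. The proof has three parts.

\medskip\noindent Part a): a large coefficient of low degree.
We show that for some $m\le p$ the symmetric tensor $T$ satisfies
\begin{equation}\label{tensor}
\big|(\Sigma^{1/2})^{\otimes m}T\big|\ge c\sqrt\tau .
\end{equation}
Here $T=\E[r\,x^{\otimes m}]$ in setting (I), and $T=\E[r\,\He_m(x)]$, with $\He_m(x)$ the Hermite tensor, in setting (II).

In setting (I), (\ref{corr}) gives $\langle r,G_0\rangle\ge\varepsilon/4$. So $|T|\ge|\E[r\,z^{\otimes m}]|\ge c$ for some $m\le p_0$, and (\ref{tensor}) follows from $d^{-m}\ge\tau$.

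In setting (II) we may assume that $\ell$ is the smallest admissible value. Use an orthonormal basis adapted to $S\oplus S^\perp$. It suffices to show that $r$ has a projection of norm at least $c$ on the Hermite polynomials of total degree at most $p$ and of degree at most $\ell$ in the variables of $S^\perp$. Indeed, $(\Sigma^{1/2})^{\otimes m}$ is diagonal in this basis and multiplies the corresponding entries by at least $d^{-\ell/2}\ge\sqrt\tau$.

Let $\E_S$ be the conditional expectation given $\Pi_Sx$. By the Eckart--Young theorem and Proposition \ref{noise}, every $w_j$ is within $\tau^5$ of $S$. So $\|f_\theta-\E_Sf_\theta\|\le\tau^4$, and (\ref{corr}) implies
\[
\langle\E_Sr,f_*\rangle\ge\varepsilon/4\qquad\text{or}\qquad\|f_*-\E_Sf_*\|^2\ge\varepsilon/5 .
\]
In the first case $\langle r,\E_SG_0\rangle\ge\varepsilon/8$. Since $\E_SG_0$ is a polynomial in $\Pi_Sx$ of degree at most $p_0$ and norm at most $2$, we are done.

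In the second case, let $\mathcal P_{S,p}$ project onto the Hermite polynomials of total degree at most $p$ whose degree in $S^\perp$ lies in $[1,\ell]$. Identify $\RR^k$ with the range of $U$, and let $V=S\cap\RR^k$. Then $G$ is not a function of $\Pi_Vz$, so (\ref{leap}) holds for some $\phi,u,j$. The projection of $S^\perp$ onto $\RR^k$ is $\RR^k\cap V^\perp$. Hence some unit vector $u'\in S^\perp$ projects to $\beta u$ with $\beta>0$, and
\[
\E[\He_j(u'\cdot x)\mid z]=\beta^j\He_j(u\cdot z).
\]
Thus $f_*$ is not orthogonal to $\phi(\Pi_Vz)\He_j(u'\cdot x)$, and $\mathcal P_{S,p}f_*\ne0$ for large $p$.

To make this uniform in $S$ and $d$, note that $\|f_*-\E_Sf_*\|$ and $\|\mathcal P_{S,p}f_*\|$ do not change when coordinates orthogonal to $S+\RR^k$ are added or removed. We may therefore compute them in $\RR^{2k}$. There both are continuous in $S$, and the second is nondecreasing in $p$. The subspaces of dimension at most $k$ with $\|f_*-\E_Sf_*\|^2\ge\varepsilon/5$ form a compact set. Hence one pair $p,c$ gives $\|\mathcal P_{S,p}f_*\|\ge2c$ for all of them, and then $\|\mathcal P_{S,p}r\|\ge2c-\tau^4\ge c$.

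\medskip\noindent Part b): the direction.
Let $Y(v)=T\cdot v^{\otimes m}$. The component of $Y(\gamma)$ in the Gaussian chaos of order $m$ shows, by (\ref{tensor}), that $\E Y(\gamma)^2\ge c\tau$. Hypercontractivity gives $\E Y(\gamma)^4\le9^p(\E Y(\gamma)^2)^2$. By the Paley--Zygmund inequality, $|Y(\gamma)|\ge c\sqrt\tau$ with probability at least $9^{-p}/4$. Since $\E|\gamma|^2\le k+1$, we also have $|\gamma|\le C$ outside an event of probability $9^{-p}/8$. So, with probability at least $c$,
\[
|Y(v)|\ge c\rho^p\sqrt\tau\ge c\tau^{3/4}.
\]
In setting (I), $Y=M_m$. In setting (II), $Y(v)=\rho^m\E[r\,\He_m(v\cdot x/\rho)]$ is a combination of $M_0(v),\dots,M_m(v)$ with bounded coefficients. In both settings, $\max_{i\le p}|M_i(v)|\ge c\tau^{3/4}$.

\medskip\noindent Part c): the bias.
Fix such a $v$, and let $\psi(\zeta)=\E[r\,g(v\cdot x+\zeta)]$. From $g'(t)\le4e^{-2|t|}$ and $\E e^{4|v\cdot x|}\le C$ we get $|\psi'(\zeta)|\le Ce^{-2|\zeta|}$. Moreover
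\[
\int_\RR\zeta^i\psi'(\zeta)\,d\zeta=\E\Big[r\int_\RR(t-v\cdot x)^ig'(t)\,dt\Big],\qquad i=0,\dots,p .
\]
The right sides are obtained from $M_0(v),\dots,M_p(v)$ by a fixed triangular matrix with diagonal entries $\pm2$. Inverting it, and integrating by parts on $[-L,L]$, we find
\[
c\tau^{3/4}\le CL^p\Big(\max_{|\zeta|\le L}|\psi(\zeta)|+\tau^2\Big).
\]
So the maximum is at least $2\tau^{4/5}$. Since $|\psi'|\le2$, we have $|\psi|\ge\tau^{4/5}$ on a subinterval of $[-L,L]$ of length $\tau^{4/5}/2$. Finally $|\Gamma(v,\zeta)-\psi(\zeta)|\le\delta$ by Proposition \ref{uniform}. Thus $|\Gamma|\ge2\tau$ with probability at least $c\tau^{4/5}/L\ge\tau^{5/6}$.
\end{proof}

\section{The incremental training algorithm}\label{sec:5}
Algorithm \ref{alg} is the scheme of \cite{DLLT} applied to problem (\ref{problem}). Apart from the regularization, it differs from ITA in three ways: the law of the new neuron is centered, the first step on its output weight is prescribed, and the solver must also meet (S3).

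\begin{algorithm}[htb]
\begin{algorithmic}[1]
\State {\bf Data}: $\tau$, $\rho$, a local solver.
\State Let $\theta$ be the network with $H=0$ and $a_0=\E_Py$.
\Loop
\State Draw $\lceil1/\tau\rceil$ independent candidates $(v,\zeta)$.
\State If $|\Gamma(v,\zeta)|<2\tau$ for all of them, {\bf return} $\theta$.
\State Add one with $|\Gamma(v,\zeta)|\ge2\tau$, with output weight $\tau\sign\Gamma(v,\zeta)$.
\State (Optional) Prune the old neurons.
\State Apply the local solver to all the parameters and call the result $\theta$.
\EndLoop
\end{algorithmic}
\caption{Incremental training}\label{alg}
\end{algorithm}

The optional pruning acts on the neurons $h_j=g(w_j\cdot x+b_j)$ that were present before the insertion. Those with $a_j=0$ are deleted. Then, as long as some unit vector $e$ satisfies $\E_P(\sum_je_jh_j)^2\le\tau^{10}$, we choose its sign so that $\sum_je_j\sign a_j\le0$, move the output weights along $e$ until one of them vanishes, and delete the neurons whose weight is zero.

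\begin{theorem}\label{main}
Fix the law of $(z,y)$ and $\varepsilon\in(0,1)$. Let $p$ be as in Proposition \ref{detect} and let $s\ge4p$ be an integer. There is $\tau_0>0$ such that the following holds for all $d$ and $U$, for every local solver, and for all $\tau\le\tau_0$ and $P$ satisfying {\rm(\ref{samples})} and either {\rm(I)} or {\rm(II)}. In each of the three cases below, with probability at least $1-2\sqrt\tau$, Algorithm \ref{alg} stops and returns a network with
\[
\|f_\theta-f_*\|^2\le\varepsilon,
\]
and its width never exceeds
\begin{itemize}
\item[a)] $K(k,s)$, if $\rho=\tau^{1/s}$ and there is no pruning;
\item[b)] $\binom{k+6s}{k}+1$, if $\rho=\tau^{1/s}$ and pruning is used;
\item[c)] $C\log^{2k}(1/\tau)$, if $\rho=1$, $z$ is standard Gaussian and pruning is used.
\end{itemize}
\end{theorem}
\begin{proof}
We work on the event of Proposition \ref{uniform}. The initial network is a stage point. An insertion changes $J$ by at most
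\begin{equation}\label{gain}
-2\tau^2+\frac{\tau^2}2+\tau^2+\frac\mu2\le-\frac{\tau^2}4 ,
\end{equation}
and the solver does not increase $J$.

\medskip\noindent Width in case a).
Write $K=K(k,s)$ and take $\tau_0\le1/K$. If $K$ insertions took place, the networks of widths $0,\dots,K$ would be $K+1$ stage points whose values differ pairwise by at least $\tau^2/4$. By Proposition \ref{levels}, these values lie in $K$ intervals of length less than $\tau^2/4$. This is impossible.

\medskip\noindent Width in cases b) and c).
A pruning move does not increase $\sum_j|a_j|$. The negative terms of $\sum_je_j\sign a_j$ have absolute sum at least $1/2$, so the move has length at most $2\sum_j|a_j|\le2/\tau$, provided that $J\le1$. It then changes the function by at most $2\tau^4$ in the empirical norm, and raises $J$ by at most $3\tau^4$. There are never more deletions than insertions. Hence, by induction, after $i$ insertions $J$ is at least $i\tau^2/8$ below its initial value. In particular $J\le1$ throughout, and there are at most $8/\tau^2$ insertions.

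Next, every function $g(w\cdot Uz+b)$ with $|w|\le\rho$ is within $C\tau^6$ in $L^2$ of a polynomial in $z$ of degree at most $\bar q$, where $\bar q$ is as follows. In case b), Taylor's formula gives $\bar q=6s$. In case c), we have $|g|\le2$ on the strip $|\mathrm{Im}\,t|\le1$, so $|g^{(m)}|\le2\,m!$ on $\RR$. For $|\beta|\le1$, the orthonormal Hermite coefficients $c_n$ of $t\mapsto g(\beta t+b)$ thus satisfy
\[
\sum_n n(n-1)\cdots(n-m+1)\,c_n^2\le4(m!)^2 .
\]
With $m=\lceil6L\rceil$ and $\bar q=9m^2$, this gives $\sum_{n>\bar q}c_n^2\le4\cdot8^{-m}\le4\tau^{12}$.

Let $\bar N=\binom{k+\bar q}{k}$, and suppose that more than $\bar N$ neurons of a stage point survive the pruning. Some unit vector $e$ annihilates their approximating polynomials. By Proposition \ref{noise} and the Cauchy--Schwarz inequality,
\[
\Big\|\sum_je_jh_j\Big\|\le4\tau^{11/2}+C\sqrt H\tau^6\le C\tau^{11/2}.
\]
Proposition \ref{uniform} then gives $\E_P(\sum_je_jh_j)^2\le C\tau^{11}+H\tau^{17}\le\tau^{10}$, so the pruning would not have ended. The next network therefore has width at most $\bar N+1\le1/\tau$, and the solver again returns a stage point. The bounds b) and c) follow by induction.

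\medskip\noindent Accuracy.
In all three cases, at most $1+8/\tau^2$ networks are tested, and each is a stage point. By Proposition \ref{detect}, a network with $\|f_\theta-f_*\|^2>\varepsilon$ is returned with conditional probability at most $(1-\tau^{5/6})^{1/\tau}\le\exp(-\tau^{-1/6})$. The sum of these probabilities is at most $\sqrt\tau$.
\end{proof}

\begin{remark}\rm
With the largest admissible $\tau$, the sample size (\ref{samples}) is $O(d^{36p+4})$ in setting (I) and $O(d^{36\ell+4})$ in setting (II). With the solver described in Section \ref{sec:2}, the number of arithmetic operations is $d^{O(p)}$ or $d^{O(\ell)}$ respectively. If $G$ is a nonconstant polynomial, then in setting (I) we can take $p=\deg G$, and the widths in a) and b) do not depend on $\varepsilon$ either.
\end{remark}

\begin{remark}\rm
The descent estimate (\ref{gain}) alone allows about $\tau^{-2}$ insertions, which is a power of $d$. The bound $K$ does not use the law of the candidates, so it holds for any way of proposing feasible neurons. It also survives the addition of further neurons with zero output weight, since each raises $J$ by at most $\mu/2$. In particular, the doubling schedule of \cite{DLLT} stops at width at most $2^K$.
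\end{remark}

\section{Comparison with standard training}\label{sec:6}
Standard training fixes the width, draws the neurons at random and calls the solver once. To compare it with Algorithm \ref{alg}, we take the Gaussian case with $k=2$. Let $u_1,u_2$ be the columns of $U$, let $\chi_j=\He_j/\sqrt{j!}$, and consider the labels
\begin{equation}\label{target}
y=\kappa\big(G_1(z_1)+\chi_3(z_2)\big),
\end{equation}
where $\kappa>0$ is chosen so that $\E y^4=1$. Let $\bar J$ be the objective (\ref{problem}) with $R$ in place of $R_{emp}$. Call a feasible network \emph{aligned} if all its $w_j$ are multiples of $u_1$.

\begin{proposition}\label{trap}
For every $H$, the minimum of $\bar J$ over the aligned networks of width $H$ is attained at some $\theta_H^*$. This point is a local minimizer of $\bar J$ among all feasible networks of width $H$, it is $\delta$-stationary for $J$, and $\|f_{\theta_H^*}-f_*\|^2\ge\kappa^2$.
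\end{proposition}
\begin{proof}
Along a minimizing sequence, all parameters except the $b_j$ are bounded. If $b_j\to\pm\infty$ along a subsequence, the neuron tends to a constant, which can be moved into $a_0$ at no cost. So the minimum is attained.

For an arbitrary feasible $\theta$, let $w_j'$ be the component of $w_j$ orthogonal to $u_1$. Given the component of $x$ orthogonal to $u_1$, the function $f_\theta$ is an aligned network with shifted biases. We apply the minimality of $\theta_H^*$ to this network and average. Since $\chi_3(z_2)$ is orthogonal to all functions of $z_1$, we obtain
\[
\bar J(\theta)\ge\bar J(\theta_H^*)+\frac\mu2\sum_j|w_j'|^2-\kappa\langle\chi_3(z_2),f_\theta\rangle .
\]
The inner product equals $\sum_ja_j(w_j\cdot u_2)^3\,\E g'''(w_j\cdot x+b_j)/\sqrt6$, which is $O(\sum_j|w_j'|^3)$ near $\theta_H^*$. Hence $\theta_H^*$ is a local minimizer. It is bounded, because $\bar J(\theta_H^*)\le1/2$, and so it is $\delta$-stationary for $J$. The bound on the error holds because an aligned network is orthogonal to $\chi_3(z_2)$.
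\end{proof}

\begin{proposition}\label{scratch}
Let $D\ge4$ and $G_1=\chi_1+2\chi_D$, so that the target has leap $3$. Let $\rho\ge\tau^{1/(2D)}$ and $D+1\le H\le c\,d^{D/2}$. Draw feasible hidden parameters $(w_j,b_j)_{j\le H}$ from any law that is invariant under a simultaneous rotation of the $w_j$. With probability at least $0.99$, every choice of the output weights gives $J(\theta)>J(\theta_H^*)$. Consequently a local solver may return $\theta_H^*$, whose excess risk is at least $\kappa^2$.
\end{proposition}
\begin{proof}
If $V$ does not contain the first coordinate axis, (\ref{leap}) holds with $j=1$ and $\phi=1$. If $V$ is this axis, it holds only with $j=3$. So the leap is $3$.

The functions $g,g',\dots,g^{(D)}$ are linearly independent, so there are $b_0,\dots,b_D$ for which the matrix $(g^{(m)}(b_i))$ is invertible. Put $\beta=\tau^{1/(2D)}$. With output weights of size $O(\beta^{-D})=O(\tau^{-1/2})$, the neurons $g(\beta z_1+b_i)$ give a function whose Taylor polynomial of degree $D$ is $\kappa G_1$, with a remainder of norm $O(\beta)$. Hence $J(\theta_H^*)\le\kappa^2/2+C\beta<\kappa^2$.

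Let $\mathcal P$ be the projector of $L^2$ onto the span of $1$ and the $H$ random neurons. By rotation invariance, we may compute the law of $\|\mathcal P\chi_D(z_1)\|$ as if $u_1$ were uniform on the sphere and independent of $\mathcal P$. The operator $\E_u[\chi_D(u\cdot x)\otimes\chi_D(u\cdot x)]$ has squared Hilbert--Schmidt norm $\E(u\cdot u')^{2D}\le(2D/d)^D$, where $u,u'$ are independent and uniform. Therefore
\[
\E\|\mathcal P\chi_D(z_1)\|^2\le(H+1)(2D/d)^{D/2}.
\]
For small $c$, we have $\|\mathcal P\chi_D(z_1)\|\le1/5$ with probability at least $0.99$. Since $\|y\|=\sqrt6\kappa$, every choice of the output weights then gives
\[
\|y-f_\theta\|\ge\|y-\mathcal Py\|\ge\langle y-\mathcal Py,\chi_D(z_1)\rangle\ge2\kappa-\sqrt6\kappa/5>3\kappa/2 .
\]
If $\theta$ is bounded, then $J(\theta)\ge9\kappa^2/8-\delta>\kappa^2$. Otherwise $J(\theta)>1>\kappa^2$.
\end{proof}

For this target and any $\varepsilon<\kappa^2$, take $s\ge\max\{4p,2D\}$, $\tau=\min\{\tau_0,d^{-3}\}$ and $\rho=\tau^{1/s}$. Theorem \ref{main} and Proposition \ref{scratch} then concern the same data, the same objective and the same class of solvers. Incremental training succeeds for every solver with $O(1)$ neurons, whereas standard training needs $\Omega(d^{D/2})$ neurons for the same guarantee. The comparison is a worst case over solvers. We do not claim that gradient descent in particular fails.

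The same local minima show that part a) of the theorem is false for $\rho=1$.

\begin{proposition}\label{radius}
Let $\rho=1$ and $G_1=\cos$. For every $H_0$ and all sufficiently small $\tau$, there is a local solver with which Algorithm \ref{alg}, without pruning, has excess risk at least $\kappa^2$ at the end of every stage of width at most $H_0$.
\end{proposition}
\begin{proof}
Let $m_H$ be the infimum of $\frac12\|\kappa\cos z_1-f_\theta\|^2$ over the aligned networks of width $H$. Such a network is the quotient of an exponential sum with at most $2^H$ terms by a positive function, so it has fewer than $2^H$ sign changes. Among $2^H+1$ fixed consecutive intervals on which the cosine has constant sign, there is thus one on which $f_\theta\cos z_1\le0$. Hence $m_H>0$.

Suppose that $m_{H+1}=m_H$. Let $r_i$ be the residuals of a minimizing sequence of width $H$ with optimal output weights. Then $\langle r_i,h\rangle\to0$ for every aligned neuron $h$. These neurons approximate all polynomials, as in the previous proof, so they span a dense subspace of $L^2(z_1)$. It follows that $\|r_i\|^2=\langle r_i,\kappa\cos z_1\rangle\to0$, a contradiction. So $m_H$ is strictly decreasing.

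As $\tau\to0$, $J(\theta_H^*)$ tends to $m_H+\kappa^2/2$, and the initial value of $J$ tends to $m_0+\kappa^2/2$. An insertion lowers $J$ by at most $\sqrt2\tau$. For small $\tau$, the solver may therefore return $\theta_1^*,\dots,\theta_{H_0}^*$ in turn.
\end{proof}

\section{Conclusions}\label{sec:7}
Incremental training was proposed because it never returns to a stationary point that it has left. For multi-index data and the regularized problem (\ref{problem}), we have shown that the stationary values form a bounded number of narrow levels and that one random neuron is enough to leave a level for good. The algorithm therefore learns every link function with a number of neurons independent of the input dimension, whichever local minima it meets. Training from scratch has no such guarantee at any fixed polynomial width.

Several questions remain. The constant $K(k,s)$ is very large, and we do not know whether the much smaller width obtained with pruning also holds without it. For $\rho=1$ and no pruning, Proposition \ref{radius} shows that the width is unbounded, but not how fast it grows. The exponent in the sample size is far from optimal. Finally, like ITA itself, our theorem concerns one hidden layer. The integration by parts in Proposition \ref{noise} works at any depth, and the main missing step for deep networks is an analogue of Proposition \ref{reduce}.

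\end{document}
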